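# ADDITIVE INTERACTIVE REGRESSION MODELS: THE COST OF MANY INTERACTIONS WHEN ONLY THEIR SUM IS CONSTRAINED

Claude

*Autonomous unpublished manuscript*

In an additive interactive regression (AIR) model of order $A$ and smoothness $s$, the number $d$ of regressors does not affect the rate of convergence, but it may affect the constant. This paper studies that constant when the smoothness bound is placed on the regression function rather than on its components. The criterion is minimax mean average squared error under the least favorable design.

For $A>2s$ we determine the constant for every pattern of interactions, up to factors that depend only on $A$ and $s$. Admitting all $\binom dA$ interactions then costs no more than admitting $d/A$ disjoint ones. For $A<2s$, a model with $B$ interactions costs a further factor of at most $B^{(2s-A)/(2s+A)}$, and this is sharp for balanced patterns. The proof uses hypergraph containers and hypergraph removal. The gains can require exponentially large samples.

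## 1. INTRODUCTION

This paper asks how much of the curse of dimensionality survives in the constant that multiplies the rate of convergence in an AIR model. In such a model the regression function is a sum of components, each depending on at most $A$ of the $d$ regressors.

Stone [14,15] showed that the optimal rate is that of a regression on $A$ variables. Andrews and Whang [1] obtained rates free of $d$ for series estimators and arbitrary designs. They bound the error one component at a time, and they point out that the resulting constant may grow with $d$.

Later results also impose smoothness on the components. See Raskutti, Wainwright, and Yu [11] and Sadhanala and Tibshirani [12] for additive models, and Ferrere et al. [8] for interactions among dependent regressors. The closest work is that of Bhattacharya, Fan, and Mukherjee [3]. For pairwise interactions and a random design, they find that the minimax risk is proportional to the number of components, up to logarithms.

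Andrews and Whang, however, describe their conclusion in terms of the smoothness of the regression function, and they stress that the components are not identified. This suggests bounding the derivatives of the regression function alone. For additive models the change is minor, since each partial derivative belongs to one component. With interactions, many components contribute to the same derivative and can cancel. Eskenazis and Ivanisvili [6] exploit a bound on a sum of interactions in learning polynomials of independent binary variables. We know of no corresponding result for smooth AIR models.

We show that cancellation is asymptotically of no statistical importance. At a fine resolution, the admissible regression functions split into a negligible number of classes. Within each class, the components vary as though they shared one smoothness budget, with no cancellation.

As an illustration, suppose all $\binom dA$ interactions are admitted and each partial derivative of order at most $s$ is bounded by one. For large $n$, the minimax risk is then of order

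$$
d^{\,2A/(2s+A)}\;\max\Big\{1,\ d^{\,A(2s-A)/(2s+A)}\Big\}\;n^{-2s/(2s+A)}\qquad(A\ne2s).
$$

If instead the sum of the absolute derivatives is bounded by one, the first factor disappears. For $A>2s$, the constant is then bounded in $d$, although that of every linear estimator grows as a power of $d$.

Section 2 defines the model. Section 3 treats series estimators. Section 4 proves the structural result on components, and Section 5 derives the minimax risk from it. Section 6 shows how large the sample must be before these results apply.

## 2. AIR MODELS WITH A SMOOTH REGRESSION FUNCTION

The model is

$$
Y_i=g(x_i)+U_i,\quad i=1,\dots,n,\qquad g(x)=\sum_{S\in\mathcal H}g_S(x_S),\tag{2.1}
$$

with nonrandom $x_i\in X=[0,1]^d$. Here $\mathcal H$ is a known family of subsets of $\{1,\dots,d\}$, closed under taking subsets. Its largest members have $A\ge1$ elements. They form the *pattern* $\mathcal S$, and $B=|\mathcal S|$. The pattern is *balanced* if all $d$ regressors belong to equally many of its members.

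Fix an integer $s\ge1$ and $p\in[1,\infty]$, and let $1/p+1/p'=1$.

**Assumption 1.** The $U_i$ are independent, $EU_i=0$, and $EU_i^4\le3$.

**Assumption 2.** $g$ belongs to the class $\mathcal G$ of $C^s$ functions of the form (2.1) for which¹

$$
\sup_{x\in X}\big\|(D^\lambda g(x))_{|\lambda|\le s}\big\|_p\le1.\tag{2.2}
$$

In the proofs we use the components $g_S(x_S)=\sum_{T\subset S}(-1)^{|S\setminus T|}g(x_T,0)$. They sum to $g$ and are linear in $g$. Their derivatives of order at most $s$ are bounded by $2^A$.

Inside $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, a function stands for its vector of values at the design points. Define

$$
\mathrm{MASE}(\hat g,g)=n^{-1}E\|\hat g-g\|^2,\qquad R_n=\sup_{x_1,\dots,x_n}\ \inf_{\hat g}\ \sup\ \mathrm{MASE}(\hat g,g),
$$

where the last supremum is over Assumptions 1 and 2. Let $R_n^{\rm lin}$ be the same quantity for estimators linear in $Y$. All lower bounds below use $N(0,1)$ errors.

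Put $\beta=2s/(2s+A)$ and $\theta=2A/(2s+A)$. The pattern enters through $B$ and through

$$
\gamma=\inf\Big\{\|y\|_{p'}:\ y\in(0,\infty)^d,\ \prod_{j\in S}y_j\ge1\ \ \forall S\in\mathcal S\Big\}.\tag{2.3}
$$

Always $1\le\gamma\le d^{1/p'}$, so $\gamma=1$ when $p=1$. For a balanced pattern the constraints imply $\prod_{j\le d}y_j\ge1$, and hence $\gamma=d^{1/p'}$.

Throughout, $c$ and $C$ denote positive constants that depend **only on $A$ and $s$**, as do the constants implicit in $\asymp$. The letter $K$ denotes constants that may also depend on $d$, $\mathcal H$, and $p$. The same dependence is allowed in "for large $n$" and "for large $m$."

We use piecewise polynomial series. Fix a feasible $y$ in (2.3) with $\|y\|_{p'}\le2\gamma$. Let $k_j$ be the largest number $2^l$, $l\in\mathbb Z$, not exceeding $y_j^{-1/s}$. For $m$ a large power of two, divide the $j$th axis into $m_j=k_jm$ equal intervals. Then

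$$
\prod_{j\in S}m_j\le m^A\quad\forall S\in\mathcal S,\qquad\|(m_j^{-s})_j\|_{p'}\le C\gamma m^{-s}.\tag{2.4}
$$

Let $L_j$ be the $L^2$ projection, in the variable $x_j$, onto functions that are polynomials of degree less than $s$ on each interval. It acts on each interval separately, with norm at most $C$ on $L^1$ and on $L^\infty$. Write $T_j=I-L_j$ and $Q_m=L_1\cdots L_d$. The *series estimator* is least squares over sums, for $S\in\mathcal H$, of functions of $x_S$ in the range of $Q_m$.

## 3. SERIES ESTIMATORS

We first approximate $g$ without adding up the errors of its components.

**THEOREM 1.** (a) *For all $g\in\mathcal G$ and $x\in X$,*

$$
\sum_{j=1}^d|T_jg(x)|\le C\gamma m^{-s}\qquad\text{and}\qquad|g(x)-Q_mg(x)|\le C\gamma m^{-s}.
$$

(b) *For large $n$ and every design, the series estimator with $m\asymp(\gamma^2n/B)^{1/(2s+A)}$ has MASE at most $C\gamma^\theta(B/n)^\beta$.*

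(c) *For large $n$, $R_n^{\rm lin}\ge c(B/n)^\beta$.*

**Comment 1.** For $p=1$ the bounds match. Series estimators are then optimal among linear estimators, and their constant is of order $B^\beta$.

**Comment 2.** The extrapolation step in part (a) is a familiar device for functions of low degree; see Filmus et al. [9]. Part (c) uses the second-moment argument of Donoho, Liu, and MacGibbon [5].

**Proof of Theorem 1.** Let $F$ be a sum of bounded functions, each of at most $A$ among $d$ variables. Let $\nu_j$ be signed measures of mass one and total variation at most $C$. Then

$$
\Big|\int F\,d(\nu_1\otimes\cdots\otimes\nu_d)\Big|\le C\sup|F|.\tag{3.1}
$$

Indeed, by adding a common measure to the positive and negative parts of $\nu_j$, we can write $\nu_j=(1-u_0)\alpha_j+u_0\alpha_j'$. Here $\alpha_j,\alpha_j'$ are probability measures and $u_0\in(1,C]$ does not depend on $j$. The integral of $F$ against $\bigotimes_j((1-u)\alpha_j+u\alpha_j')$ is a polynomial in $u$ of degree at most $A$. It is bounded by $\sup|F|$ on $[0,1]$, and so by $C\sup|F|$ at $u_0$.

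Apply this to

$$
F(z,b)=\sum_jb_jm_j^{-s}\partial_j^sg(z),\qquad z\in X,\ b\in[-1,1]^d.
$$

This is a sum of functions of at most $A$ of the pairs $(z_j,b_j)$. By Hölder's inequality and (2.4), $|F|\le C\gamma m^{-s}$.

Fix $x$, $t\in[0,1]$, and signs $\zeta_j$. Let the measure $\pi_j$ represent $\varphi\mapsto(I-tT_j)\varphi(x_j)$. Taylor's formula gives $T_j\varphi(x_j)=m_j^{-s}\int\varphi^{(s)}d\kappa_j$, where $\kappa_j$ has variation at most $C$. Take $\nu_j=\pi_j\otimes\delta_0+\kappa_j\otimes(\delta_{\zeta_j}-\delta_0)$. Then (3.1) reads

$$
\Big|\sum_j\zeta_j\Big(\prod_{i\ne j}(I-tT_i)\Big)T_jg(x)\Big|\le C\gamma m^{-s}.
$$

Setting $t=0$ gives the first bound in (a). When all $\zeta_j=1$, the sum equals $-\frac{d}{dt}\prod_i(I-tT_i)g(x)$. Integrating over $t$ gives the second bound.

The series estimator has at most $s^ABm^A+Km^{A-1}$ terms. For large $m$, its MASE is therefore at most $C(\gamma^2m^{-2s}+Bm^A/n)$. This proves (b).

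For (c), let $m\ge d$ be prime, and divide every axis into $m$ intervals labelled by $\mathbb Z_m$. Fix a smooth $\psi$ supported in $(0,1)$ with $\psi(1/4)=1$ and $\psi(3/4)=-1$. For $S\in\mathcal S$ and a grid box $e\subset[0,1]^S$, let $\psi_e(x_S)$ be the product of the copies of $\psi$ rescaled to the sides of $e$.

For each polynomial $q$ over $\mathbb Z_m$ of degree less than $A$, select the box in $X$ with labels $(q(1),\dots,q(d))$. In it take the $2^d$ points whose coordinates lie at $1/4$ or $3/4$ of each side. Use each point $\lfloor n/(2^dm^A)\rfloor$ times, and put the remaining observations at the origin.

By polynomial interpolation, each $e$ is the projection of exactly one selected box. On the points of that box, $\psi_e$ is the product of the signs indexed by $S$. Hence, if $2^dm^A\le n$,

$$
\text{the }Bm^A\text{ vectors }\psi_e\text{ are orthogonal, and}\quad n/(2m^A)\le\|\psi_e\|^2\le n/m^A.\tag{3.2}
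$$

Draw $S$ uniformly from $\mathcal S$, and let $g=cm^{-s}\sum_{e\subset[0,1]^S}\pm\psi_e$ with independent signs. Then $g\in\mathcal G$. Its coordinates along the normalized $\psi_e$ are uncorrelated, with mean zero and variance $v\asymp n/(Bm^{2s+A})$.

The average risk of a linear estimator depends only on these moments. It is thus at least the Bayes risk under the corresponding normal prior, which is $n^{-1}Bm^Av/(1+v)$. Choose the prime $m\asymp(n/B)^{1/(2s+A)}$. ∎

## 4. THE REGRESSION FUNCTION VERSUS ITS COMPONENTS

We return to the grid (2.4). A *cell* is a grid box $e\subset[0,1]^S$ with $S\in\mathcal S$. Let $e(S,x)$ be the cell containing $x_S$, and let $|f|_e$ be the mean of $|f|$ over $e$. Define the scaled remainder

$$
r_S(g)=m^s(g_S-Q_mg_S).
$$

**THEOREM 2.** *Let $\varepsilon>0$. For all $m$ beyond a threshold that may depend on $\varepsilon$, $\mathcal G$ can be partitioned into at most $\exp(\varepsilon m^A)$ classes. Each class has a set $E_0$ of at most $\varepsilon m^A$ cells, and weights $w_e\ge0$, such that*

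(a) *$|r_S(g-g')|_e\le w_e$ for all $g,g'$ in the class and all cells $e\subset[0,1]^S$ not in $E_0$;*

(b) *$\sum_{S\in\mathcal S}w_{e(S,x)}\le C\gamma$ for every $x\in X$.*

**Comment 1.** The bound in (b) does not involve $B$. It holds at every point, which is what permits arbitrary designs. Section 6 shows that the components of a single $g$ can be much larger.

**Comment 2.** Containers have been used to cover high-dimensional bodies by few boxes by Falgas-Ravry et al. [7]. Step 2 below follows that idea.

The proof uses two published results. An *independent set* in a hypergraph is a set of vertices that contains no edge.

*Container theorem* (Saxton and Thomason [13, Corollary 3.6], in qualitative form; see also [2]). For $r\ge2$ and $\delta>0$ there is $\kappa>0$ with the following property. Suppose an $r$-uniform hypergraph has $v$ vertices and $N>0$ edges, and no two vertices lie together in more than $\kappa N/v$ edges. Then there are at most $\exp(\delta v)$ vertex sets, called containers, such that each contains at most $\delta N$ edges and every independent set lies in one of them.

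*Removal lemma* (Gowers; Nagle, Rödl, Schacht, and Skokan; stated as in Tao [16, Corollary 1.14]). For a finite set $J$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mathcal T$ be a family of $A$-subsets of $J$, let $V_j$ be finite nonempty sets, and let $E_S\subset\prod_{j\in S}V_j$ for $S\in\mathcal T$. Suppose at most a fraction $\delta$ of the points $z\in\prod_{j\in J}V_j$ have $z_S\in E_S$ for all $S\in\mathcal T$. Then one can delete at most $\varepsilon\prod_{j\in S}|V_j|$ elements from each $E_S$ so that no such point remains.

**Proof of Theorem 2.** *Step 1: colors.* For $S\in\mathcal H$, restrict $r_S(g)$ to a grid box and rescale the box to the unit cube. The resulting function and its gradient are bounded by $K$. This follows by subtracting from $g_S$ its Taylor polynomial of degree $s-1$, which $Q_m$ reproduces.

By the Arzelà–Ascoli theorem, all such functions can be divided into at most $K$ *colors*, each of diameter at most $\eta=1/|\mathcal H|$ in the supremum norm. Thus $g$ assigns a color to every box.

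Put two functions in the same *group* if their colors agree on all boxes with $|S|<A$. There are at most $\exp(Km^{A-1})$ groups. Fix one.

*Step 2: classes.* Let $J$ be the union of the sets in $\mathcal S$. Call a grid box in $[0,1]^J$ a *site*. A site projects onto $B$ cells and is determined by them.

Suppose $B\ge2$. Form a $B$-uniform hypergraph whose vertices are the pairs (cell, color). An assignment of colors to the $B$ cells of a site is an edge if no member of the group produces it.

There are at most $Km^A$ vertices and $Km^{|J|}$ edges. Two vertices of an edge belong to different sets $S$, so they fix at least $A+1$ coordinates of the site. They therefore share at most $Km^{|J|-A-1}$ edges. The coloring produced by any member of the group is an independent set.

Fix $\delta>0$. For large $m$, these colorings lie in at most $\exp(\delta m^A)$ containers, each containing at most $\delta m^{|J|}$ edges. To see this, take the whole vertex set if there are at most $\delta m^{|J|}$ edges in all. Otherwise the container theorem applies with $\delta/K$ in place of $\delta$.

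Assign each member of the group to one container that holds its coloring. This defines the classes. Call a site *good* for a class if none of its edges lies in the container. At most $\delta m^{|J|}$ sites are not good. A good site has the following property:

> (∗) Given members $g^S$, $S\in\mathcal S$, of the class, there is one member of the group that, for every $S$, has the color of $g^S$ on the $S$-cell of the site.

If $B=1$, take the group as the class. Then (∗) holds at all sites, and we call them all good.

*Step 3: no cancellation at good sites.* Fix a class, and let $\omega_e=\sup|r_S(g-g')|_e$ over its members $g,g'$. Fix a good site. For each $S\in\mathcal S$, choose two members of the class, and let $f_S$ be $r_S$ of their difference.

Let $\sigma_S$ be arbitrary signs. Using (∗) twice, we find $g^*,g^{**}$ in the group such that $r_S(g^*-g^{**})$ is within $2\eta$ of $\sigma_Sf_S$ on the $S$-cell of the site, for all $S\in\mathcal S$. For $|S|<A$, it is within $\eta$ of zero.

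Since $T_jQ_m=0$, we have $m^sT_jg=\sum_{S\in\mathcal H,\,S\ni j}T_jr_S(g)$. Theorem 1(a) now gives, for $x$ in the site,

$$
\sum_j\Big|\sum_{S\in\mathcal S,\,S\ni j}\sigma_ST_jf_S(x)\Big|\le C\gamma+C|\mathcal H|\eta\le C\gamma .
$$

Because the $\sigma_S$ are arbitrary, $\sum_S|\sum_{j\in S}\zeta_jT_jf_S(x)|\le C\gamma$ for all signs $\zeta_j$. Averaging over the $\zeta_j$ yields $\sum_S\max_{j\in S}|T_jf_S(x)|\le C\gamma$.

Now average over $x$ in the site. As $Q_mf_S=0$,

$$
f_S=\sum_{j\in S}\Big(\prod_{i\in S,\,i<j}L_i\Big)T_jf_S,\qquad\text{so}\qquad|f_S|_e\le C\sum_{j\in S}|T_jf_S|_e .
$$

The pairs were chosen separately for each $S$. Hence, for a constant $C_0$ depending only on $A$ and $s$,

$$
\sum_{S\in\mathcal S}\omega_{e(S,x)}\le C_0\gamma\quad\text{whenever }x_J\text{ lies in a good site.}\tag{4.1}
$$

*Step 4: from most sites to all sites.* Round each $\omega_e$ up to a multiple $\bar\omega_e$ of $1/B$. There are at most $K$ possible values. Consider a subfamily $\mathcal T\subset\mathcal S$ and possible values $(u_S)_{S\in\mathcal T}$ whose sum exceeds $C_0\gamma+1$.

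By (4.1), a site whose $S$-cell has value $u_S$ for all $S\in\mathcal T$ is not good. Such sites form a fraction at most $K\delta$ of all sites. By the removal lemma, we can delete $o_{\delta\to0}(1)\,m^A$ cells so that each such site loses a cell with $S\in\mathcal T$.

Let $E_0$ consist of the cells deleted for any of the at most $K$ choices of $\mathcal T$ and $(u_S)$. Set $w_e=0$ on $E_0$ and $w_e=\bar\omega_e$ elsewhere. Then (a) holds. For any $x$, take $\mathcal T=\{S:e(S,x)\notin E_0\}$. The corresponding values cannot sum to more than $C_0\gamma+1$, which gives (b).

Finally, take $\delta\le\varepsilon/2$ small enough that $|E_0|\le\varepsilon m^A$. The number of classes is at most $\exp(Km^{A-1}+\delta m^A)\le\exp(\varepsilon m^A)$ for large $m$. ∎

## 5. RATES OF CONVERGENCE AND THEIR CONSTANTS

The following is the main result.

**THEOREM 3.** *Suppose Assumptions 1 and 2 hold and $n$ is large.*

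(a) *If $A>2s$, then $c\gamma^\theta\le n^\beta R_n\le C\gamma^\theta$.*

(b) *If $A=2s$, then $c\gamma\le n^\beta R_n\le C\gamma\log(2B)$.*

(c) *If $A<2s$, then $n^\beta R_n\le C\gamma^\theta B^{1-\theta}$. If $p=1$ or the pattern is balanced, then also $n^\beta R_n\ge c\gamma^\theta B^{1-\theta}$.*

**Comment 1.** For $A>2s$, all balanced patterns have constants of the same order, $d^{\theta/p'}$. These patterns range from $d/A$ disjoint sets, when $A$ divides $d$, to all $\binom dA$ sets.

**Comment 2.** For $A>2s$ and $p=1$, every AIR model has the same asymptotic risk as a regression on $A$ variables, up to a factor free of $d$. By Theorem 1(c), linear estimators lose a factor of order $B^\beta$.

**Comment 3.** Two gaps remain. One is the logarithm in (b). The other is the exact order in (c) for unbalanced patterns when $p>1$. Also, the estimator below uses the class $\mathcal G$, and we make no claim about adaptation or computational cost.

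The theorem is proved in the next two subsections.

### 5.1. Upper Bounds

Write $\Delta_mg=\sum_{S\in\mathcal S}(Q_{2m}-Q_m)g_S$.

**LEMMA 1.** *For large $m$, every $n$, every design, and every orthogonal projection $\Pi$ of $\mathbb R^n$,*

$$
E\sup_{g\in\mathcal G}\langle\Pi U,\Delta_mg\rangle\le C\gamma m^{-s}(nm^A)^{1/2}.
$$

**Proof of Lemma 1.** We have $m^s\Delta_mg=\sum_SQ_{2m}r_S(g)$. On a cell $e$, expand $Q_{2m}f$ in the $(2s)^A$ products $\phi_{eb}$ of Legendre polynomials on the half-size boxes. These functions are bounded by one and vanish off $e$. The coefficients are at most $C|f|_e$.

Let $\xi_e(u)=\sum_b|\langle\Pi u,\phi_{eb}\rangle|$, and let $n_e$ count the observations that project into $e$. If $u$ has independent centered entries with variances at most $v$, then $E\xi_e(u)\le C(vn_e)^{1/2}$.

Let $U_i'$ be $U_i1\{|U_i|\le\tau\}$ minus its mean, and let $U''=U-U'$. Then $\operatorname{var}U_i''\le3/\tau^2$. Since $|r_S(g)|\le K$ and $\sum_en_e^{1/2}\le B(nm^A)^{1/2}$,

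$$
E\sup_gm^s\langle\Pi U'',\Delta_mg\rangle\le K\tau^{-1}(nm^A)^{1/2}.\tag{5.1}
$$

Take a class from Theorem 2 and a member $g^\circ$ of it. For all $g$ in the class,

$$
m^s\langle\Pi u,\Delta_mg\rangle\le H(u):=m^s\langle\Pi u,\Delta_mg^\circ\rangle+C\sum_ew_e\xi_e(u)+K\sum_{e\in E_0}\xi_e(u).
$$

Each cell has volume at least $m^{-A}$, so

$$
n_e^{1/2}\le\tfrac12(nm^A)^{1/2}\big(n_e/n+\operatorname{vol}(e)\big).
$$

Averaging Theorem 2(b) over the design gives $\sum_ew_en_e/n\le C\gamma$. Averaging it over $X$ gives $\sum_ew_e\operatorname{vol}(e)\le C\gamma$. Also, $\sum_{e\in E_0}n_e^{1/2}\le(\varepsilon m^ABn)^{1/2}$. Therefore

$$
EH(U')\le(C\gamma+K\varepsilon^{1/2})(nm^A)^{1/2}.\tag{5.2}
$$

The function $H$ is a maximum of linear forms $\langle\Pi u,f\rangle$ with $\sup|f|\le K$. It is thus convex and $Kn^{1/2}$-Lipschitz. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $\exp(-t^2/2)$ [4, Theorem 6.10]. Rescaling and taking a union bound over the classes gives

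$$
E\max_{\rm classes}\{H(U')-EH(U')\}\le K\tau\{n(1+\varepsilon m^A)\}^{1/2}.\tag{5.3}
$$

Add (5.1)–(5.3). Choose $\tau$ large, then $\varepsilon$ small, and then $m$ large. ∎

**Proof of the upper bounds in Theorem 3.** Let $M_0\le M$ be large powers of two. Let $\hat g$ be the least squares estimator over the closure of $Q_M\mathcal G$ in $\mathbb R^n$. With $h=\hat g-Q_Mg$,

$$
\|\hat g-g\|^2\le\|Q_Mg-g\|^2+2\langle U,h\rangle .
$$

Since $\mathcal G$ is convex and symmetric, $h$ lies in the closure of $2Q_M\mathcal G$.

Let $P$ project onto the span of the series terms with $|S|=A$ at resolution $M_0$ and those with $|S|<A$ at resolution $M$. Summing over powers of two, we have

$$
\langle U,h\rangle\le\|PU\|\,\|h\|+2\sum_{M_0\le m<M}\ \sup_{f\in\mathcal G}\langle(I-P)U,\Delta_mf\rangle .
$$

Use $\|h\|\le\|\hat g-g\|+\|Q_Mg-g\|$ and $E\|PU\|^2\le C\operatorname{rank}P$. Theorem 1(a) and Lemma 1 then give

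$$
\mathrm{MASE}(\hat g,g)\le C\Big\{\gamma^2M^{-2s}+\frac{BM_0^A}{n}+\frac{\gamma}{\sqrt n}\sum_{M_0\le m<M}m^{A/2-s}\Big\}+\frac{KM^{A-1}}n .
$$

Take $M\asymp(\gamma^2n)^{1/(2s+A)}$. The last term is $o(n^{-\beta})$, and

$$
\gamma^2M^{-2s}\asymp M^A/n\asymp\gamma n^{-1/2}M^{A/2-s}\asymp\gamma^\theta n^{-\beta}.
$$

If $A\ge2s$, take $M_0\asymp MB^{-1/A}$. For $A>2s$, the sum is at most $CM^{A/2-s}$. For $A=2s$, it has at most $C\log(2B)$ terms, each equal to one, and $\theta=1$.

If $A<2s$, take $M_0\asymp MB^{-2/(2s+A)}$. The sum is at most $CM_0^{A/2-s}$. The second and third terms are then both at most $CB^{1-\theta}\gamma^\theta n^{-\beta}$. ∎

### 5.2. Lower Bounds

We use a version of Assouad's lemma [17, Chapter 2].

**LEMMA 2.** *Let $v_1,\dots,v_N\in\mathbb R^n$ be orthogonal, with $\|v_t\|\le1$. Suppose that, for some design and at least three quarters of the sign vectors $\sigma$, the vector $\sum_t\sigma_tv_t$ gives the values of a member of $\mathcal G$. Then $R_n\ge cn^{-1}\sum_t\|v_t\|^2$.*

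**Proof of Lemma 2.** Pair the sign vectors that differ only at $t$. In at least half of the pairs, both members are admissible. Their normal distributions have means at distance at most two, so their total variation distance is bounded away from one. The squared error in the direction $v_t$, averaged over such a pair, is therefore at least $c\|v_t\|^2$. Average over the pairs and sum over $t$. ∎

Let $\mathcal W$ be the set of arrays $w_{Sj}\ge0$, $j\in S\in\mathcal S$, whose totals $a_j=\sum_{S\ni j}w_{Sj}$ satisfy $\|a\|_p\le1$. Write $\bar w_S=(\prod_{j\in S}w_{Sj})^{1/A}$.

**LEMMA 3.** (a) *Let $w\in\mathcal W$. Suppose $|D^\lambda f_S|\le\prod_{j\in S}w_{Sj}^{\lambda_j/s}$ for all $\lambda$ supported in $S$ with $|\lambda|=s$, where $f_S$ depends only on $x_S$. Then $f=\sum_Sf_S$ satisfies $\|(\sup|D^\lambda f|)_{|\lambda|=s}\|_p\le C$.*

(b) *The number $W=\max_{w\in\mathcal W}\sum_S\bar w_S$ is at least $\gamma/A$.*

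**Proof of Lemma 3.** For $j\in\operatorname{supp}\lambda$, let $b_{\lambda j}=\sum_{S\supset\operatorname{supp}\lambda}w_{Sj}$. Then $|D^\lambda f|\le\sum_jb_{\lambda j}$, a sum of at most $s$ terms. Each $S$ supports at most $C$ multi-indices, so $\sum_\lambda b_{\lambda j}\le Ca_j$. The norm in (a) is thus at most $s\|(b_{\lambda j})\|_p\le C\|a\|_p$.

For $a\ge0$, let $\Phi(a)$ be the maximum of $\sum_S\bar w_S$ over arrays with totals at most $a$. The function $\Phi$ is concave and homogeneous of degree one. The convex set $\{\Phi\ge W\}$ does not meet the open unit ball of $\ell_p$. By separation, there is $y$ with $\|y\|_{p'}=1$ and $\Phi(a)\le W\sum_j|y_j|a_j$ for all $a\ge0$.

Given $S$ and $\delta>0$, take $a_j=1/(|y_j|+\delta)$ on $S$ and $a_j=0$ elsewhere. This gives $\prod_{j\in S}(|y_j|+\delta)^{-1/A}\le AW$. Hence the vector with entries $AW(|y_j|+\delta)$ is feasible in (2.3). Let $\delta\to0$. ∎

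**Proof of the lower bounds in Theorem 3.** For (a) and (b), take $w$ attaining $W$, and discard the sets with $\bar w_S=0$. Put

$$
N=\lceil(nW^2)^{A/(2s+A)}\rceil,\qquad\rho_{Sj}=\tfrac18N^{-1/A}(\bar w_S/w_{Sj})^{1/s}.
$$

Draw $z_1,\dots,z_N$ independently and uniformly from $X$. Call $t$ *isolated for $S$* if no $t'\ne t$ has $|z_{tj}-z_{t'j}|\le2\rho_{Sj}$ for all $j\in S$. This fails with probability at most $N\prod_{j\in S}4\rho_{Sj}\le1/2$.

Let $W_t\le W$ be the sum of $\bar w_S$ over the sets for which $t$ is isolated. Fix a realization with $N^{-1}\sum_tW_t\ge W/2$. As the design, use each $z_t$ either $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ times.

Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For signs $\sigma_t$, define

$$
f_S(x_S)=\bar w_SN^{-s/A}\sum_{t\text{ isolated for }S}\sigma_t\prod_{j\in S}\chi\Big(\frac{x_j-z_{tj}}{\rho_{Sj}}\Big).
$$

The terms of $f_S$ have disjoint supports. Its derivatives of order $s$ obey the bound in Lemma 3(a) up to a factor $C$. Those of lower order tend to zero uniformly as $n\to\infty$. Thus $g=c\sum_Sf_S$ lies in $\mathcal G$ for large $n$.

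Moreover, $g(z_t)=c\sigma_tW_tN^{-s/A}$. Let $v_t$ equal $cW_tN^{-s/A}$ on the observations at $z_t$ and zero elsewhere. The choice of $N$ gives $\|v_t\|\le1$ for small $c$. By Lemmas 2 and 3(b),

$$
R_n\ge cW^2N^{-2s/A}\ge cW^\theta n^{-\beta}\ge c\gamma^\theta n^{-\beta}.
$$

For (c), set every $w_{Sj}$ equal to $w=\gamma/(AB)$. If $p=1$ or the pattern is balanced, this array belongs to $\mathcal W$. Use the design in (3.2) with a prime $m\asymp(w^2n)^{1/(2s+A)}$.

By Lemma 3(a), all the functions $cwm^{-s}\sum_e\pm\psi_e$ belong to $\mathcal G$ for large $n$. Their $Bm^A$ terms are orthogonal, with norms of order one. Lemma 2 gives

$$
R_n\ge cBm^A/n\ge c\gamma^\theta B^{1-\theta}n^{-\beta}.\qquad∎
$$

## 6. THE SAMPLE SIZE REQUIRED

The bound in Theorem 1 of [1] holds at every sample size. The next result shows that Theorem 3 above cannot.

**THEOREM 4.** *Suppose $\mathcal S$ contains all sets of size $A$. Let $V=d^s+d\log n$. If $n\ge d^AV$, then*

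$$
n^\beta R_n\ge c\,(d^{2s}/V)^{\theta/2}.
$$

**Comment 1.** Take $p=1$ and $A>2s$. By Theorem 3, $n^\beta R_n$ is eventually below a constant free of $d$. By Theorem 4, it is at least $cd^{s\theta/2}$ when $n$ is a sufficiently large fixed power of $d$. For large $d$, the threshold on $n$ in Theorem 3 must exceed $\exp(cd^{2s-1})$.

**Comment 2.** With $m=1$, the construction below gives members of $\mathcal G$ whose components have supremum norms summing to at least $cd^{(A-s)/2}$. For $p=1$ and $A>s$, therefore, no bound free of $d$ holds for the total size of the components. The random signs are those of the Kahane–Salem–Zygmund inequality [10].

**Proof of Theorem 4.** Let $\ell$ be the largest power of two not exceeding $d/A$. Choose $A$ disjoint blocks of $\ell$ regressors, and consider the $\ell^A$ sets with one element in each block. Put

$$
w=(\ell^AV)^{-1/2},\qquad m=\lfloor(w^2n)^{1/(2s+A)}\rfloor.
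$$

Then $m\ge1$ and $(\ell m)^A\le n$. Divide each axis into $m$ intervals, and define the $(\ell m)^A$ functions $\psi_e$ for these sets as in Section 3.

To form a design point, choose for each block an interval and a row of an $\ell\times\ell$ Hadamard matrix. Put the regressors of the block at $1/4$ or $3/4$ of that interval according to the signs in the row, and set unused regressors to zero. Use each such point $\lfloor n/(\ell m)^A\rfloor$ times, with the remaining observations at the origin. The $\psi_e$ are then orthogonal, and $\|\psi_e\|^2\asymp n/m^A$.

Let $f=m^{-s}\sum_e\sigma_e\psi_e$ with independent random signs. The sum $\sum_{|\lambda|\le s}|D^\lambda f(x)|$ is the maximum of $\sum_\lambda b_\lambda D^\lambda f(x)$ over at most $\exp(Cd^s)$ sign vectors $b$.

For each $j$, the latter expression is affine in the array $(m^{-r}\psi_l^{(r)}(x_j))_{l\le m,\,0\le r\le s}$, where $\psi_l$ is the copy of $\psi$ on the $l$th interval. This array lies in the convex hull of the $2^{s+1}m$ arrays that have entries $\pm C$ for one $l$ and vanish otherwise.

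The supremum over $x$ and $b$ is thus bounded by a maximum of at most $\exp(CV)$ sums of random signs. Each sum has at most $\ell^A$ nonzero coefficients, all bounded by $C$. By Hoeffding's inequality, the maximum is at most $C(\ell^AV)^{1/2}=C/w$ with probability at least $3/4$. On this event $cwf\in\mathcal G$, for every $p$.

The terms of $cwf$ have norms of order one. Since $A(1-\theta/2)=s\theta$, Lemma 2 gives

$$
R_n\ge c(\ell m)^A/n\ge c\,\ell^Aw^\theta n^{-\beta}\ge c\,(d^{2s}/V)^{\theta/2}n^{-\beta}.\qquad∎
$$

## NOTE

1. The case $p=\infty$ is the usual $C^s$ ball. The supremum Sobolev norm of [1] corresponds to $p=1$, with the supremum taken separately for each derivative. Theorems 1 and 3 hold for that smaller ball too, because their lower bound constructions control each supremum separately.

## REFERENCES

1. Andrews, D.W.K. & Y.-J. Whang. Additive interactive regression models: Circumvention of the curse of dimensionality. *Econometric Theory* 6 (1990): 466–479.
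2. Balogh, J., R. Morris & W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society* 28 (2015): 669–709.
3. Bhattacharya, S., J. Fan & D. Mukherjee. Deep neural networks for nonparametric interaction models with diverging dimension. arXiv:2302.05851.
4. Boucheron, S., G. Lugosi & P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. Donoho, D.L., R.C. Liu & B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18 (1990): 1416–1437.
6. Eskenazis, A. & P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *Proceedings of the 54th ACM Symposium on Theory of Computing*, 2022.
7. Falgas-Ravry, V., R. Hancock, J. Strömberg & A. Uzzell. Rectilinear approximation and volume estimates for hereditary bodies via [0,1]-decorated containers. arXiv:2107.00550.
8. Ferrere, B., N. Bousquet, F. Gamboa & J.-M. Loubes. A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
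9. Filmus, Y., H. Hatami, N. Keller & N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics* 214 (2016): 167–192.
10. Kahane, J.-P. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.
11. Raskutti, G., M.J. Wainwright & B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research* 13 (2012): 389–427.
12. Sadhanala, V. & R.J. Tibshirani. Additive models with trend filtering. *Annals of Statistics* 47 (2019): 3032–3068.
13. Saxton, D. & A. Thomason. Hypergraph containers. *Inventiones Mathematicae* 201 (2015): 925–992.
14. Stone, C.J. Additive regression and other nonparametric models. *Annals of Statistics* 13 (1985): 689–705.
15. Stone, C.J. The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics* 22 (1994): 118–171.
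16. Tao, T. A variant of the hypergraph removal lemma. *Journal of Combinatorial Theory, Series A* 113 (2006): 1257–1280.
17. Tsybakov, A.B. *Introduction to Nonparametric Estimation*. Springer, 2009.
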